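\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\age}{age}

\begin{document}
\title{A Square-Root Bound on Delay in the Vehicle Scheduling Problem with Unrestricted Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much delay the separation constraints of the Vehicle Scheduling Problem (VSP) can force when vehicles may wait on links and there are no hard deadlines. Let $Q$ be the largest Euclidean norm of the separation times along one trip, and let $\Lambda$ be the largest sum of separation times at one step of a trip. We prove that some schedule delays every vehicle by at most $40Q+200\Lambda$, whatever the network, the walks and the number of vehicles. In the worst case this is optimal up to a constant factor. As a consequence, every preemptive job shop with maximum machine load $C$ and maximum job length $D$ has a schedule of length at most $D+40\sqrt{CD}+200C$. In particular, length $O(C+D)$ always suffices. The proof is algebraic. It shows that the schedules exist and does not give a polynomial time algorithm.
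\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Vehicle Scheduling Problem (VSP) was introduced by Gharibi, Waslander and Boutaba \cite{GWB} as a model for the traffic of unmanned aerial vehicles. Each vehicle follows a given walk in a graph. Two vehicles that use the same vertex must pass it a prescribed time apart, and this time may depend on the pair and on the vertex. The problem is NP-hard for the usual objectives, and the experiments in \cite{GWB} measure how many vehicles are tardy as the deadlines are moved away from the congestion free arrival times.

Our question is how far the deadlines must be moved before \emph{no} vehicle needs to be tardy. Suppose a vehicle crosses $D$ intersections, each shared with one other vehicle at separation $s$. A first come, first served rule can cost it a delay of order $sD$. We show that order $s\sqrt D$ is achievable for all such vehicles at once, provided they may wait on links. Unequal separation times combine as the square root of the sum of their squares.

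The closest earlier work is on the Job Shop Scheduling problem (JSP), which for unit processing times is a special case of VSP \cite{GWB}. Write $C$ for the maximum machine load and $D$ for the maximum job length. Leighton, Maggs and Rao \cite{LMR} proved that length $O(C+D)$ suffices when operations have unit length and no job returns to a machine. Feige and Scheideler \cite{FS} showed that this fails for general operation lengths without preemption. With preemption, and still without returns, they obtained $O(C+D\log\log p_{\max})$, where $p_{\max}$ is the longest operation. For unit or preemptive job shops with returns, the published bounds that we know of \cite{SSW,GPSS,BKS} lose a nearly logarithmic factor. Whether $O(C+D)$ suffices with preemption is left open in \cite{Rot}, even without returns.

In computer networks, the theorem of \cite{LMR} concerns packets on fixed paths with congestion $C$ and dilation $D$. Its proof was simplified by Rothvo\ss{} \cite{Rot}, and Harris and Srinivasan \cite{HS} obtained length $6.73(C+D)$. These bounds allow a packet to wait for a time proportional to $D$. In VSP most of a trip is unavoidable travel, so the waiting time is the quantity of interest.

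Delays on fixed routes have also been studied for robots and trains. Hardness results and algorithms for special cases appear in \cite{DM,AGHU}, and universal delay bounds for axis-parallel train lines appear in \cite{DHM}. These works use geometric collision constraints or restricted routes. Here both the routes and the separation times are arbitrary.

\subsection{Our contribution}
Throughout, link travel times have no upper limit, as in the experiments of \cite{GWB}, and hard deadlines are omitted. With $Q$ and $\Lambda$ as in the abstract, we prove the following.
\begin{itemize}
\item Every instance has a schedule in which each vehicle is delayed by at most $40Q+200\Lambda$ (Theorem~\ref{thm:main}).
\item Every job shop has a schedule of length at most $D+40\sqrt{CD}+200C$, provided that preemption is allowed or that processing times depend only on the machine. Jobs may return to machines (Corollary~\ref{cor:jsp}).
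\item For every list of separation times, some instance with two vehicles forces a delay of $Q/4$ (Theorem~\ref{thm:two}). For equal separation times, both terms of our bound are needed, even for the average delay on shortest paths in a grid (Theorem~\ref{thm:grid}).
\end{itemize}

A rough calculation suggests the answer. If departures are spread over a window of length $T$, a separation of size $s$ matters with probability about $s/T$ and then costs about $s$. This gives a delay of $T+Q^2/T$. The calculation is not a proof, since resolving one conflict can steer a vehicle into the next, and since we need a guarantee for all vehicles simultaneously.

We handle the first difficulty by holding the vehicle that went first together with the vehicle that yields. This rule was suggested by the symmetric queues of Kelly \cite{Kel}. For the second we prove a general statement about holding groups of vehicles (Theorem~\ref{thm:game}). Its first step is the dimension count behind the quantum Lov\'asz local lemma of Ambainis, Kempe and Sattath \cite{AKS}, arranged like the counting arguments of Rosenfeld \cite{Ros} and of Wanless and Wood \cite{WW}. What we add is a choice of linear equations whose solution, read one lowest-order coefficient at a time, yields a schedule.

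\section{Problem Definition}
Informally, the delay of a vehicle is the extra time its trip takes because other vehicles exist. We use the notation of \cite{GWB}, with $\tau_{max}=d'=+\infty$.

\begin{definition}[VSP with unrestricted waiting]
There are $n$ vehicles. Vehicle $j$ has a walk $(W_j^1,\dots,W_j^{q_j})$, a request time $\rho_j$, and minimum link times $\tau_{min,j}^i\ge0$. A pair $u=(j,i)$ with $1\le i\le q_j$ is a \emph{visit}. A \emph{conflict} is a pair $c=\{u,v\}$ of visits by different vehicles to the same vertex whose separation time $s_c$ is positive. A \emph{schedule} assigns a time $t_u=t_j^i$ to every visit so that
\begin{gather}
t_j^1\ge\rho_j,\qquad t_j^{i+1}-t_j^i\ge\tau_{min,j}^i,\label{eq:travel}\\
|t_u-t_v|\ge s_c\quad\text{for every conflict }c=\{u,v\}.\label{eq:sep}
\end{gather}
The \emph{free time} of the visit $(j,i)$ is $\rho_j+\sum_{h<i}\tau_{min,j}^h$. Its \emph{delay} is $t_j^i$ minus its free time. The delay of a vehicle is that of its last visit.
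\end{definition}

By \eqref{eq:travel}, delays are nonnegative and do not decrease along a walk. Our parameters are
\begin{equation}
\Lambda=\max_u\sum_{c\ni u}s_c,\qquad
Q=\max_j\Big(\sum_{u\text{ of }j}w_u\Big)^{1/2},
\end{equation}
where $w_u=\sum_{c\ni u}s_c^2$. If all separation times equal $s$, each vertex has at most $C$ visits, and each walk has at most $D$ visits, then $\Lambda\le sC$ and $Q\le s\sqrt{CD}$.

\section{The holding game}
We first prove a statement that does not mention conflicts. Each vehicle moves along its own copy of $\mathbb Z$, whose elements we call \emph{cells}. One player may stop certain groups of vehicles, and the other decides when they are released.

\begin{definition}[System of groups]
A \emph{leaf} is a pair $(j,a)$ of a vehicle and a cell. Its vehicle set is $\{j\}$. A \emph{system of groups} is a finite linearly ordered set $\mathcal E$, whose members are called \emph{groups}. A \emph{unit} is a leaf or a group. Each group $E$ has a list of at least two units, called its \emph{parts}. Their vehicle sets are disjoint, and their union is the vehicle set of $E$. The first part is a leaf, and its vehicle is the \emph{owner} of $E$. Different groups may have the same parts.
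\end{definition}

Expressions such as $j\in E$ and $|E|$ refer to the vehicle set.

\begin{definition}[Holding game]
Fix $\mathcal E$ and positive integers $T$ and $H$. At any moment some units are \emph{present}, and their vehicle sets partition $\{1,\dots,n\}$. The \emph{Timekeeper} begins by choosing $y_1,\dots,y_n\in\{0,\dots,T-1\}$, and the leaves $(j,-y_j)$ are present. In each of the rounds $0,\dots,H-1$ the vehicles $1,\dots,n$ take a turn in this order. A turn of $j$ has three steps.
\begin{enumerate}
\item If a group $E$ owned by $j$ is present, the Timekeeper either keeps it or \emph{opens} it, that is, replaces it by its parts.
\item The \emph{Dispatcher} may \emph{close} a group $E'$ owned by $j$ whose parts are all present, that is, replace these parts by $E'$. If a group $E$ was opened in step 1, then $E'$ must come after $E$ in the order of $\mathcal E$.
\item If a leaf $(j,a)$ is now present, it is replaced by $(j,a+1)$.
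\end{enumerate}
The Timekeeper wins if, at the end, every present unit is a leaf $(j,a_j)$ with $a_j>H-T$.
\end{definition}

\begin{theorem}\label{thm:game}
The Timekeeper has a winning strategy for every $H$ if
\begin{equation}\label{eq:cond}
\sum_{E\in\mathcal E:\ j\in E}(2/T)^{|E|}\le1\qquad\text{for every vehicle }j.
\end{equation}
\end{theorem}

\begin{proof}
Number the turns $\theta=0,\dots,nH-1$. For $0\le\theta\le nH$, let $r_j(\theta)$ be the number of turns of $j$ numbered less than $\theta$. Take an indeterminate $\varepsilon_{\theta,E}$ for every group $E$ and every turn $\theta$ of its owner. Sort the indeterminates by $\theta$ and then by $E$, and call them $\varepsilon_1,\dots,\varepsilon_M$. Let $\mathbb F=\mathbb Q(\varepsilon_1,\dots,\varepsilon_M)$. For a set $J$ of vehicles, let $\mathcal P_J$ be the space of polynomials over $\mathbb F$ in the variables $z_j$, $j\in J$, of degree less than $T$ in each variable.

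We attach a polynomial $F_\theta(U)\in\mathcal P_U$ to each unit $U$. For a leaf,
\[
F_\theta(j,a)=\begin{cases}z_j^{\,r_j(\theta)-a}&\text{if }0\le r_j(\theta)-a<T,\\0&\text{otherwise.}\end{cases}
\]
For a group $E$, let $\Pi_\theta(E)$ be the product of $F_\theta(U)$ over its parts $U$. Put $F_0(E)=0$. If $\theta$ is a turn of the owner of $E$, put
\begin{equation}\label{eq:rec}
F_{\theta+1}(E)=\Pi_\theta(E)+\varepsilon_{\theta,E}\,F_\theta(E),
\end{equation}
and otherwise put $F_{\theta+1}(E)=F_\theta(E)$. The coefficients of $F_\theta$ and $\Pi_\theta$ are polynomials in the indeterminates of the turns before $\theta$.

\textit{A linear form that vanishes on all groups.}
Let $N(J)$ be the space of $\mathbb F$-linear forms $P$ on $\mathcal P_J$ such that
\begin{equation}\label{eq:van}
P\big(F_{nH}(E)\,g\big)=0\quad\text{for all }g\in\mathcal P_{J\setminus E}
\end{equation}
holds for every group $E\subseteq J$. We have $\dim N(\emptyset)=1$. We claim that
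\begin{equation}\label{eq:dim}
\dim N(J)\ge\tfrac T2\dim N(J-j)\qquad(j\in J),
\end{equation}
and use induction on $|J|$.

Let $X$ be the space of forms on $\mathcal P_J$ that satisfy \eqref{eq:van} for the groups inside $J-j$. A form $P$ lies in $X$ exactly when each of the $T$ forms $g\mapsto P(z_j^yg)$, $0\le y<T$, lies in $N(J-j)$. Hence $\dim X=T\dim N(J-j)$.

Now let $P\in X$ and $j\in E\subseteq J$. The form $g\mapsto P(F_{nH}(E)g)$ lies in $N(J\setminus E)$, because every group inside $J\setminus E$ is inside $J-j$. So imposing \eqref{eq:van} for $E$ lowers the dimension by at most $\dim N(J\setminus E)$. By induction this is at most $(2/T)^{|E|-1}\dim N(J-j)$. Summing over $E$ and using \eqref{eq:cond}, the total loss is at most $\frac T2\dim N(J-j)$. This proves \eqref{eq:dim}.

Thus $N(\{1,\dots,n\})$ contains a form $P_M\ne0$. After clearing denominators, its values on the monomials in $z$ are polynomials in $\varepsilon_1,\dots,\varepsilon_M$.

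\textit{Lowest-order coefficients.}
For $i=M,\dots,1$, let $\varepsilon_i^{h}$ be the highest power of $\varepsilon_i$ that divides the values of $P_i$ on all monomials. Define $P_{i-1}$ by dividing these values by $\varepsilon_i^h$ and setting $\varepsilon_i=0$. Then $P_{i-1}\ne0$, and its values on monomials lie in $\mathbb Q[\varepsilon_1,\dots,\varepsilon_{i-1}]$.

Call $f\in\mathcal P_{\{1,\dots,n\}}$ \emph{alive at level $i$} if its coefficients lie in $\mathbb Q[\varepsilon_1,\dots,\varepsilon_i]$ and $P_i(f)\ne0$. We use the following property.
\begin{itemize}
\item[$(*)$] If $f$ is alive at level $i-1$ and $f'$ has coefficients in $\mathbb Q[\varepsilon_1,\dots,\varepsilon_i]$, then $f+\varepsilon_if'$ is alive at level $i$.
\end{itemize}
Indeed, the coefficient of $\varepsilon_i^h$ in $P_i(f+\varepsilon_if')$ is $P_{i-1}(f)\neq0$. Taking $f'=0$ shows that a polynomial that is alive at one level is alive at all later levels.

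\textit{The strategy.}
The Timekeeper maintains this invariant: before turn $\theta$, the product of $F_\theta(U)$ over the present units is alive at level $m_\theta$, where $m_\theta$ is the number of indeterminates belonging to earlier turns. For $\theta=0$ it suffices to choose $y$ with $P_0(z_1^{y_1}\cdots z_n^{y_n})\ne0$.

Consider a turn $\theta$ of vehicle $j$. Suppose a group $E$ owned by $j$ is present. Write the product as $F_\theta(E)g$, and let $\varepsilon_i=\varepsilon_{\theta,E}$. The product is alive at level $i$, and by \eqref{eq:rec},
\[
P_i\big(F_{\theta+1}(E)g\big)-P_i\big(\Pi_\theta(E)g\big)=\varepsilon_iP_i\big(F_\theta(E)g\big)\ne0.
\]
If $\Pi_\theta(E)g$ is alive at level $i$, the Timekeeper opens $E$. Otherwise $F_{\theta+1}(E)g$ is alive at level $i$, and the Timekeeper keeps $E$. In that case steps 2 and 3 do nothing.

Suppose the Dispatcher closes $E'$ in step 2, and let $\varepsilon_{i'}=\varepsilon_{\theta,E'}$. Just before this, the product has the form $\Pi_\theta(E')g'$. It is alive at a level below $i'$, since $E'$ comes after any group opened in step 1. By $(*)$ and \eqref{eq:rec}, $F_{\theta+1}(E')g'$ is alive at level $i'$.

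If $j$ moves in step 3, we have $F_{\theta+1}(j,a+1)=F_\theta(j,a)$. Every other present unit is a leaf of another vehicle or a group with another owner, and for these $F_{\theta+1}=F_\theta$. So in all cases the invariant holds for $\theta+1$.

At the end, $P_M$ is nonzero on the product of $F_{nH}(U)$ over the present units. By \eqref{eq:van} no group is present. Each factor $F_{nH}(j,a_j)$ is nonzero, so $H-a_j<T$.
\end{proof}

As an illustration, take $n=T=H=2$ and one group with parts $(1,0)$ and $(2,0)$. Condition \eqref{eq:van} reads $P(z_1z_2)+\varepsilon_2P(1)=0$, so $P_0(z_1z_2)=0$. The Timekeeper therefore avoids $y=(1,1)$, the only start from which the two vehicles meet with no time to spare.

\section{Scheduling with small delay}

\begin{theorem}\label{thm:main}
Every instance of VSP with unrestricted waiting has a schedule in which each vehicle has delay at most $40Q+200\Lambda$.
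\end{theorem}

In particular, all deadlines can be met if each exceeds the free time of the vehicle's last visit by this amount. To prove the theorem we place the visits on cells, define a system of groups, give a Dispatcher rule that enforces separation, and verify \eqref{eq:cond}.

\subsection{Notations}
We may assume that there is a conflict. Increase the data slightly so that they are rational and all link times are positive. A schedule for the new instance is a schedule for the old one, and $Q$, $\Lambda$ and the free times change arbitrarily little. It is therefore enough to prove the bound $39Q+192\Lambda$ for such data. After shifting and scaling time, all data are integers with
\[
\rho_j\ge0,\qquad \tau_{min,j}^i\ge1,\qquad s_c\ge n.
\]
Set $T=\lceil24Q+192\Lambda\rceil$ and $p=2/T$, so that
\begin{equation}\label{eq:p}
pQ\le\tfrac1{12},\qquad p\Lambda\le\tfrac1{96}.
\end{equation}
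Fix a linear order $\succ$ on the conflicts such that $c\succ c'$ implies $s_c\ge s_{c'}$. We write $b_+=\max(b,0)$.

\subsection{Placing the visits}
Each visit $u$ receives a cell $x_u$. The vehicle \emph{passes} $u$ when it moves from $x_u$ to $x_u+1$, and $t_u$ will be the round of that move. For a leaf define
\[
\Phi(j,a)=\sum_{v\text{ of }j:\ x_v<a}\ \sum_{c\ni v}\big(3s_c-(a-x_v)\big)_+ .
\]
This measures how much the recent visits of $j$ can still obstruct other vehicles. For any placement,
\begin{equation}\label{eq:sumphi}
\sum_a\Phi(j,a)\le\tfrac92Q^2 .
\end{equation}

Place the first visit of $j$ at $\rho_j$. If $v=(j,i)$ has been placed, put $u=(j,i+1)$ at the least integer
\[
x_u\ge x_v+\tau_{min,j}^i+\lfloor32p\,w_u\rfloor
\]
with $\Phi(j,x_u)\le1/(32p)$. This condition involves only visits already placed, and it holds for all large cells.

\begin{lemma}\label{lem:place}
The placement has the following properties.
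\begin{enumerate}
\item[(a)] $8p\,\Phi(j,a)\le\frac12$ for every leaf $(j,a)$.
\item[(b)] If $u$ directly follows $v$ on a walk, then $x_u-x_v\ge32p\,w_u$.
\item[(c)] $x_u$ exceeds the free time of $u$ by at most $15Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $u$ be the last visit of $j$ with $x_u<a$. If there is none, then $\Phi(j,a)=0$. Otherwise $\Phi(j,a)\le\Phi(j,x_u)+3\Lambda\le1/(16p)$ by \eqref{eq:p}. Part (b) holds because link times are at least $1$.

For (c), the floor terms along a walk add up to at most $32pQ^2$. The cells rejected in the searches are distinct and have $\Phi>1/(32p)$. By \eqref{eq:sumphi} there are at most $144pQ^2$ of them. Finally, $176pQ^2\le15Q$.
\end{proof}

\subsection{The groups}
We define the groups by induction on their number of vehicles, together with the \emph{age} in a unit of each visit that its vehicles have passed.

For a leaf $U=(k,a)$ and a visit $v$ of $k$ with $x_v<a$, put $\age_U(v)=a-x_v$. For a conflict $c\ni v$, a unit $U$ \emph{covers} $(v,c)$ if $\age_U(v)$ is defined and is at most $2s_c$.

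A group is a tuple
\[
E=\big(u;\ (c_1,U_1),\dots,(c_r,U_r);\ i\big),\qquad r\ge1,
\]
that satisfies the following conditions.
\begin{itemize}
\item $u$ is a visit of some vehicle $j$, and $c_1\succ\dots\succ c_r$ are distinct conflicts $c_l=\{u,v_l\}$.
\item $U_l$ is a unit that covers $(v_l,c_l)$.
\item The vehicle sets $\{j\},U_1,\dots,U_r$ are disjoint.
\item The \emph{counter} $i$ is an integer with $1\le i\le s_{c_r}$.
\end{itemize}
The parts of $E$ are $(j,x_u),U_1,\dots,U_r$. We call the pairs $(c_l,U_l)$ its \emph{entries} and say that $E$ \emph{waits at} $u$. Whenever $\age_U(v)$ is defined for a part $U$, put $\age_E(v)=\age_U(v)+i$.

There are finitely many groups. Order them lexicographically by $(c_1,\dots,c_r)$, with a proper prefix coming first, then by the counter, and break the remaining ties arbitrarily.

\subsection{Dispatcher rule: HOLD BOTH}
Consider step 2 of a turn of $j$ in round $t$, with a leaf $(j,a)$ present. If $a=x_u$ for a visit $u$ of $j$, a conflict $c=\{u,v\}$ \emph{blocks} $j$ when $v$ has already been passed and $t-t_v<s_c$. Let $\mathcal L$ be the list of entries of the group opened in step 1, or the empty list if none was opened. The Dispatcher applies the first case that fits.
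\begin{enumerate}
\item[H1.] A group was just opened, and its counter $i$ is less than $s_{c_r}$. Close the group with the same visit and entries and with counter $i+1$.
\item[H2.] Some conflict $c=\{u,v\}$ blocks $j$. Let $U$ be the present unit containing the vehicle of $v$. Delete from $\mathcal L$ the entries with $c_l\prec c$, and append $(c,U)$. Close the group that waits at $u$ with these entries and counter $1$.
\item[H3.] Close nothing, so that $j$ moves.
\end{enumerate}

\begin{lemma}\label{lem:legal}
HOLD BOTH makes only legal moves, whatever the Timekeeper does.
\end{lemma}
\begin{proof}
Assume all earlier moves were legal. Case H1 is clearly legal. For H2 we check three things.

\textit{Disjointness.} Let $(c_l,U_l)$ be an entry of $\mathcal L$ with $c_l\succeq c$, appended in round $t_0$. After that, $j$ went through the counters $1,\dots,s_{c_l}$, and each of these groups was opened in a later round than it was closed. Hence $t\ge t_0+s_{c_l}\ge t_0+s_c$. Since it was appended, $U_l$ has been present only within turns of $j$, so none of its vehicles has moved. But $t_v>t-s_c\ge t_0$. Thus $U_l$ does not contain the vehicle of $v$. It follows that $c_l\ne c$, and that the present units $U_l$ and $U$ are different and hence disjoint. Also $j\notin U$, because a leaf of $j$ is present.

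\textit{Order.} If a group was just opened, the new sequence of conflicts either extends the old one or is larger at the first place where they differ. So the new group comes later.

\textit{Covering.} Let $(k,b)$ be the leaf of the vehicle of $v$ inside $U$. Let $E_1,\dots,E_d=U$ be the groups around this leaf, from the innermost outwards, with counters $i_1,\dots,i_d$. Here $0\le d\le n$, and $d=0$ means that $U$ is the leaf itself.

The last move of $k$ was in round $t_v+(b-x_v-1)$ or later. The latest closing of $E_l$ ended a run of $i_l$ closings by its owner, in distinct rounds, with the same parts and counters $1,\dots,i_l$. From the start of that run until now, none of these parts has moved or been opened. So the run of $E_1$ began after the last move of $k$, and the run of $E_{l+1}$ began after that of $E_l$ ended. Therefore
\[
t-t_v\ge(b-x_v-1)+\sum_{l=1}^d(i_l-1)=\age_U(v)-1-d .
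\]
Since $t-t_v\le s_c-1$, we get $\age_U(v)\le s_c+n\le2s_c$.
\end{proof}

\subsection{Counting the groups}
A large group can be enclosed in a further group in many ways, one for each pair that it covers. However, each enclosure increases its ages and so uses up these opportunities. The weight below records this.

For a unit $U$ and an integer $i\ge0$, put
\[
\Phi_i(U)=\sum_{v}\sum_{c\ni v}\big(3s_c-\age_U(v)-i\big)_+ ,
\]
where $v$ ranges over the visits whose age in $U$ is defined. On leaves, $\Phi_0=\Phi$. Define the \emph{weight}
\[
\omega(U)=p^{|U|}e^{8p\Phi_0(U)} .
\]
By Lemma~\ref{lem:place}(a), a leaf has weight at most $2p$. If a group $E$ has counter $i$, then $\Phi_0(E)$ is the sum of $\Phi_i(U)$ over its parts. Hence
\begin{equation}\label{eq:prod}
\omega(E)=\prod_{U\text{ part of }E}p^{|U|}e^{8p\Phi_i(U)},
\end{equation}
and the factor of each part $U$ is at most $\omega(U)$.

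\begin{lemma}\label{lem:count}
The groups containing a given vehicle have total weight at most $144p^2Q^2$. In particular, \eqref{eq:cond} holds.
\end{lemma}
\begin{proof}
We prove the following by induction on $m$.
\begin{itemize}
\item[$(I_m)$] For every pair $(v,c)$, the units with at most $m$ vehicles that cover $(v,c)$ have total weight at most $12p\,s_c$.
\end{itemize}
The case $m=0$ is empty. Assume $(I_{m-1})$, and consider only units with at most $m$ vehicles. The parts of such a group have at most $m-1$ vehicles.

A group waiting at $u$ has at most one entry for each conflict at $u$, and the order of the entries is determined. So if one entry is fixed, summing over all choices of the other entries contributes to \eqref{eq:prod} a factor of at most
\begin{equation}\label{eq:others}
\prod_{c\ni u}(1+12p\,s_c)\le e^{12p\Lambda}\le2 .
\end{equation}

\textit{Groups waiting at a given visit $u$.} Choose the last entry, the counter, and then the other entries. The total weight is at most
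\begin{equation}\label{eq:root}
2p\sum_{c\ni u}12p\,s_c\cdot s_c\cdot2=48p^2w_u .
\end{equation}

\textit{Groups with a given unit $U$ in an entry.} Choose a pair $(v,c)$ covered by $U$. This determines the visit at which the group waits. The counter satisfies $i\le s_c$, because the last entry has the smallest separation time. The first part and the other entries contribute at most $2p\cdot2$ by \eqref{eq:others}.

Let $n_i$ be the number of pairs $(v,c)$ covered by $U$ with $s_c\ge i$. Each of them has $\age_U(v)+i\le3s_c$, so $n_i\le\Phi_{i-1}(U)-\Phi_i(U)$. Consequently
\[
8p\,n_i\,e^{8p\Phi_i(U)}\le e^{8p\Phi_{i-1}(U)}-e^{8p\Phi_i(U)} .
\]
Since $\Phi_i(U)=0$ for large $i$, the total weight of these groups is at most
\begin{align}
4p\cdot p^{|U|}\sum_{i\ge1}n_ie^{8p\Phi_i(U)}
&\le\tfrac12p^{|U|}\big(e^{8p\Phi_0(U)}-1\big)\label{eq:entry}\\
&\le\tfrac12\,\omega(U).\label{eq:half}
\end{align}

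\textit{Groups containing a given leaf $\ell=(k,a)$ at any depth.} Put $w_\ell=w_u$ if $a=x_u$ for a visit $u$ of $k$, and $w_\ell=0$ otherwise. The groups that have $\ell$ as a part are bounded by \eqref{eq:root} and \eqref{eq:entry}. By \eqref{eq:half}, each further level of enclosure multiplies the total weight by at most $\frac12$. Summing over the levels gives at most
\begin{equation}\label{eq:leaf}
96p^2w_\ell+p\big(e^{8p\Phi(\ell)}-1\big).
\end{equation}
The second term is at most $p$ by Lemma~\ref{lem:place}(a).

\textit{Completing the induction.} Let $k$ be the vehicle of $v$. A unit that covers $(v,c)$ is, or contains, one of the $2s_c$ leaves $\ell=(k,a)$ with $x_v<a\le x_v+2s_c$. By Lemma~\ref{lem:place}(b), the sum of $w_\ell$ over these leaves is at most $2s_c/(32p)$. So the total weight is at most
\[
2s_c(2p+p)+96p^2\cdot\frac{2s_c}{32p}=12p\,s_c .
\]
This proves $(I_m)$.

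With $m=n$, the bound \eqref{eq:leaf} applies to all groups. Sum it over the leaves of one vehicle, using \eqref{eq:sumphi} and $e^x-1\le\frac43x$ for $0\le x\le\frac12$. The result is at most
\[
96p^2Q^2+\tfrac43\cdot8p^2\cdot\tfrac92Q^2=144p^2Q^2 .
\]
This is at most $1$ by \eqref{eq:p}, and $(2/T)^{|E|}\le\omega(E)$.
\end{proof}

\subsection{The schedule}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Play the holding game for $H=T+\max_ux_u$ rounds. The Dispatcher follows HOLD BOTH, which is legal by Lemma~\ref{lem:legal}. The Timekeeper follows a winning strategy, which exists by Lemma~\ref{lem:count} and Theorem~\ref{thm:game}.

Each vehicle starts at a cell at most $0$ and ends beyond $\max_ux_u$, so every visit is passed. For each vehicle, the number of completed turns minus the current cell starts at $y_j\ge0$, never decreases, and ends below $T$. Hence
\[
x_u\le t_u\le x_u+T-1 .
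\]
A vehicle moves at most one cell per round, so \eqref{eq:travel} holds. For each conflict, the visit passed second was passed under H3, when its vehicle was not blocked. This gives \eqref{eq:sep}. By Lemma~\ref{lem:place}(c), every delay is at most $15Q+T-1\le39Q+192\Lambda$.
\end{proof}

\begin{corollary}\label{cor:jsp}
Consider a job shop with rational processing times, maximum machine load $C$ and maximum job length $D$. Jobs may use a machine any number of times. If preemption is allowed, or if the processing time of an operation depends only on its machine, there is a schedule of length at most $D+40\sqrt{CD}+200C$.
\end{corollary}
\begin{proof}
Suppose first that machine $\mu$ has $n_\mu$ operations, all of length $p_\mu$. As in the reduction of \cite{GWB}, turn machines into vertices and jobs into vehicles requested at time $0$. Use $p_\mu$ both as the separation time at $\mu$ and as the minimum time on a link leaving $\mu$. The times of a VSP schedule are then valid starting times for the operations.

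A visit $u$ to $\mu$ has $\sum_{c\ni u}s_c\le n_\mu p_\mu\le C$ and $w_u\le n_\mu p_\mu^2\le Cp_\mu$. So $\Lambda\le C$ and $Q^2\le CD$. Each job ends at its length plus its delay, and Theorem~\ref{thm:main} applies.

If preemption is allowed, cut all operations into pieces of one common length. This preserves $C$ and $D$ and gives the first case.
\end{proof}

\section{Lower bounds}
\subsection{Arbitrary separation times}
The next theorem shows that the Euclidean norm cannot be replaced by an essentially smaller function of the separation times along a trip.

\begin{theorem}\label{thm:two}
Let $s_1\ge\dots\ge s_D>0$ and $Q=(\sum_is_i^2)^{1/2}$. There is an instance with two vehicles and $D$ shared vertices, having these separation times, in which every schedule delays some vehicle by at least $Q/4$.
\end{theorem}
\begin{proof}
Let $b_i$ be the largest integer power of two that is at most $s_i$. Let $A$ be the largest integer power of two with $A^2\le\sum_ib_i^2$. Then $A\ge b_1$ and $A>Q/4$.

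Divide $[0,A)^2$ into half-open squares of side $b_D$. Order them recursively by quadrants: lower left, lower right, upper left, upper right. The union of any initial segment is closed downwards in $[0,\infty)^2$. Take consecutive blocks of areas $b_1^2,b_2^2,\dots$ in this order. Each area divides $A^2$ and all earlier areas. So block $i$ is a square of side $b_i$, and for some $D'\le D$ the first $D'$ blocks tile $[0,A)^2$. Let $(\alpha_i,\beta_i)$ be the lower left corner of block $i$, and put $\alpha_i=\beta_i=0$ for $i>D'$.

Both vehicles visit the vertices $1,\dots,D$ in order. Choose request and link times so that their free times at vertex $i$ are $2Ai-\alpha_i$ and $2Ai-\beta_i$. Their delays $(y_i,y_i')$ at that vertex then satisfy
\[
|(y_i-\alpha_i)-(y_i'-\beta_i)|\ge s_i\ge b_i .
\]
So $(y_i,y'_i)$ is not in block $i$. Since delays do not decrease, induction shows that it is in none of the first $i$ blocks. At $i=D'$, one of the delays is at least $A$.
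\end{proof}

\subsection{Shortest paths in a grid}
The experiments in \cite{GWB} use shortest paths in a grid with equal link times and equal separation times. Our bound has the right order already on such instances.

\begin{theorem}\label{thm:grid}
Let $C\ge2$ and $D\ge1$ be integers, and let $s,\tau>0$. There is an instance on a square grid in which every schedule has average delay $\Omega(s(C+\sqrt{CD}))$. Its walks are shortest paths with at most $D$ vertices, each vertex lies on at most $C$ of them, all requests are at time $0$, all minimum link times are $\tau$, and all separation times are $s$.
\end{theorem}
\begin{proof}
If $C$ vehicles share one route, their average delay is at least $(C-1)s/2$. This suffices when $D<C$.

For $D\ge C$, put $g=\lfloor C/2\rfloor$, $m=\lfloor\sqrt{D/g}\rfloor$ and $k=mg$. Then $mk\le D$ and $k\ge\sqrt{CD/12}$. We use $m$ routes with $g$ vehicles each. At step $h=0,\dots,D-1$, route $b\in\{0,\dots,m-1\}$ is at the grid point $(X,Y)$ for which $X+Y=h$ and $X-Y$ is the distance from $2b+h$ to the nearest multiple of $2m$. Every step goes north or east, so the routes are shortest paths.

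Distinct routes $b$ and $b'$ meet at step $h$ exactly when $h\equiv-(b+b')\pmod m$. Hence each vertex lies on at most two routes. Moreover, any two vehicles share a vertex within any $m$ consecutive steps, and their free times there are equal.

Take $k$ disjoint blocks of $m$ consecutive steps. Call a vehicle \emph{steady} in a block if its delay grows by less than $s/2$ within it. The delays of two steady vehicles at the start of the block differ by more than $s/2$. So if some block has at least $(k+1)/2$ steady vehicles, the total delay is at least $s(k^2-1)/16$. Otherwise every block adds at least $ks/4$ to the total delay, which is then at least $sk^2/4$.

In both cases the average delay is at least $s(k-1)/16$. The larger of this bound and $(C-1)s/2$ has the required order.
\end{proof}

For $s=\tau=1$ these instances are job shops with unit operations. So for $C\le D$ the term $\sqrt{CD}$ in Corollary~\ref{cor:jsp} has the right order as well.

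\section{Discussion and future work}
The PROXIMITY rule of \cite{GWB} gives the right of way to the vehicle nearest in time to an intersection. It does not meet our bound. Take two vehicles on one road with $D$ vertices and separation $s$. The first needs $\tau+s/2$ per link. The second needs $\tau$ per link and reaches the road $s$ later. At every vertex the first vehicle is strictly ahead, so the second is delayed by $(D-1)s/2$ in total. No ties occur, so breaking ties by deadlines does not help. Holding the first vehicle for $2s$ at the start would remove all further delay.

The assumption that vehicles may wait cannot simply be dropped. If $\tau_{max}=\tau_{min}$, the delay of a vehicle is constant along its walk. Let two vehicles share $2h+1$ vertices, at which their free times differ by $-hs,\dots,hs$. Their delays must then differ by at least $(h+1)s$, while $Q=s\sqrt{2h+1}$.

The main limitation of our result is computational. The form $P_M$ has $T^n$ coefficients, so the proof does not find a schedule efficiently. Corollary~\ref{cor:jsp} shows that $\max(C,D)$ is within a constant factor of the optimal preemptive makespan, but it does not provide an approximation algorithm that outputs a schedule. An efficient Timekeeper for Theorem~\ref{thm:game} is the natural next goal. We have also made no attempt to optimize the constants.

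\section{Conclusion}
We determined, up to a constant factor, the worst-case delay that separation constraints force in VSP with unrestricted waiting. Separation times at a single visit contribute their sum, while those along a trip contribute their Euclidean norm. The upper bound holds for all vehicles simultaneously and does not depend on their number. It implies that preemptive job shops always have schedules of length $O(C+D)$.

\end{document}
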